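# The Price of Not Knowing the Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Binary decisions under label-preserving shifts**

**Abstract.** Patients arrive independently from a training distribution, but their records may be altered before an algorithm makes a binary decision. The algorithm observes no outcomes and is told neither the size nor the type of the alterations. For a known, finitely supported training distribution, we construct a nearest-neighbor rule whose long-run share of errors is at most Γ = 2.506… times the minimax error of *every* ambiguity set that the alterations turn out to satisfy. The sets covered come from transport costs that are nondecreasing in a given distance, may vary with the recorded value, and may exempt a subgroup of patients. For this class the factor Γ is optimal. For costs that depend on distance alone, the upper bound extends to arbitrary training distributions known through a sample. If the cost is known and only the budget is not, the optimal factor for finitely supported distributions is 2. Classifiers fixed in advance admit no uniform factor.

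## 1. Motivation and overview

### Which shifts should an algorithm guard against?

Feng et al. (2025) replace a doctor when past cases indicate that an algorithm has lower error rates. Wang (2026) requires the comparison to hold over an *ambiguity set* of deployment distributions.

The choice of set then drives the answer. In Wang's simulations, a pointwise budget of 0.05 replaces 18.68% of the doctors, and an average budget of the same size replaces none. Past cases cannot show which set is right.

> Can one algorithm do nearly as well as the best algorithm for the right set, without being told which set that is?

### Running example: an accurate test and a stable symptom

Half the patients are sick ($Y=1$). A test reveals $Y$ exactly. A binary symptom $U$ differs from $Y$ with probability $\delta<1/2$, independently of $Y$. The record is $X=(Y,LU)$ with $L$ large, so the symptom is costly to alter.

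- If nothing changes, the algorithm should follow the test.
- If the hospital reverses the coding of the test, following it is always wrong, while the symptom still has error $\delta$. No fixed classifier is good in both situations.
- A complete reversal shows in the unlabeled records, because test and symptom stop agreeing. A partial reversal can leave the distribution of records unchanged.

Unlabeled records thus reveal some shifts and hide others. We determine how much the hidden ones can cost.

### This paper

1. **One rule competes with all sets at once.** It decides each case on arrival and uses no deployment labels. For a finitely supported training distribution, its long-run error is within a factor
$$\Gamma=\frac1{2q-1}=2.506\ldots,\qquad 4q\log(1/q)=1,\quad q\in(\tfrac12,1),$$
of the minimax error of every set in Definition 1 that the shift satisfies (Theorem 1). The shift may drift, depend on the outcome and react to the rule. For costs that depend on distance alone, Theorem 2 covers general distributions and sampling error.

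2. **The factor is exact.** For the sets in Definition 1, no rule has a smaller one (Theorem 3).

3. **Knowing the cost helps only a little.** It lowers the factor to 2 (Theorem 4). Earlier records and a fixed notion of distance are both indispensable (Proposition 1).

| The planner specifies | Earlier records used | Best factor over all finitely supported distributions |
|---|---|---|
| The cost, but no budget | yes | $2$ |
| Only the norm | yes | $2.506\ldots$ |
| The cost, but no budget | no | unbounded |
| Not even the norm | yes | unbounded |

### Related literature

- **Humans and algorithms.** Feng et al. (2025); Wang (2026).
  → We keep Wang's label-preserving shifts and remove the need to choose a set.

- **Robust decisions for a given set.** Blanchet & Murthy (2019); Xie, Gao & Xie (2021); García Trillos, Jacobs & Kim (2023).
  → The minimax error is our benchmark. The duality in Lemma 1 and the link between robust error and matchings come from this literature.

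- **Unknown perturbation sets.** Goldwasser et al. (2020); Montasser, Hanneke & Srebro (2021); Lechner, Pathak & Urner (2023); Ashkezari (2026).
  → Their tools include abstention, attack oracles and revealed labels. We use none of these.

- **Unlabeled test cases.** The closest guarantee we know is that of Montasser, Hanneke & Srebro (2022). For a test batch and a *known* pointwise budget, they obtain twice the best robust error in a hypothesis class at twice that budget.
  → Here the set is unknown, it is not enlarged, and cases arrive one at a time.

- **Methods.** Cover & Hart (1967) bound the nearest-neighbor error by twice the Bayes error, without a shift. Courty et al. (2017) transfer labels by optimal transport. Our updates use exponential weights (Freund & Schapire 1997) and, in Theorem 4, stochastic dual ascent for transport (Genevay et al. 2016). The running example is in the spirit of Tsipras et al. (2019).
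  → The main new steps are the one-case inequality in Lemma 2 and the matching lower bound.

## 2. The rule

### Data and timing

Fix a norm on $\mathbb R^d$. A *case* is $s=(x,y)\in\mathbb R^d\times\{0,1\}$, and $P$ is the training distribution. We write $Pf=\int f\,dP$. At each date $t=1,\dots,T$:

1. A case $S_t=(X_t,Y_t)$ is drawn from $P$, independently of the past.
2. A *shift* produces a record $Z_t\in\mathbb R^d$. It may depend on $S_t$, on the entire past and on extra randomness.
3. The rule sees $Z_1,\dots,Z_t$ and makes a possibly randomized decision $\widehat Y_t$.

The rule knows $T$ and never observes $X_t$ or $Y_t$. Its share of errors is
$$\mathrm{Err}_T=\frac1T\sum_t\mathbb I\{\widehat Y_t\ne Y_t\}.$$

### The sets and the benchmark

**Definition 1.** A cost is *admissible* if
$$c(s,z)=\mathbb I\{s\notin G\}\,\kappa(z,\|x-z\|),\qquad 0\cdot\infty=0.$$
Here $G$ is a Borel set of cases. The function $\kappa$ is Borel, takes values in $[0,\infty]$, is nondecreasing in its second argument, and has $\kappa(z,0)=0$. The cost is a *distance cost* if $G=\emptyset$ and $\kappa(z,r)=\kappa(r)$ is lower semicontinuous.

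The ambiguity set $\mathcal B(c,\varepsilon)$ consists of the laws of $(Z,Y)$ under all couplings with $S\sim P$ and $\mathbb E\,c(S,Z)\le\varepsilon$. Budgets $\varepsilon$ are positive throughout.

Distance costs include:

- the average budget, $\kappa(r)=r$, and Wasserstein balls of any order $k$, $\kappa(r)=r^k$;
- the pointwise budget $\rho$, $\kappa(r)=\infty\cdot\mathbb I\{r>\rho\}$;
- arbitrary corruption of a share $\varepsilon$ of the records, $\kappa(r)=\mathbb I\{r>0\}$.

Dependence on $z$ lets measurement tolerances vary with the recorded value. Records in $G$ can be changed freely, as when one ward changes its software.

For a Borel flagging probability $\varphi:\mathbb R^d\to[0,1]$, define
$$R(\varphi;c,\varepsilon)=\sup_{Q\in\mathcal B(c,\varepsilon)}\mathbb E_Q|\varphi(Z)-Y|,\qquad R^*(c,\varepsilon)=\inf_\varphi R(\varphi;c,\varepsilon).$$
Thus $R^*$ is the minimax error for a planner who knows the set and may use any classifier.

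The realized shift *fits* $(c,\varepsilon)$ if
$$\bar c_T:=\frac1T\sum_t c(S_t,Z_t)\le\varepsilon.$$
A rule, specified for each horizon, has *factor $C$* at $P$ for a family of pairs $(c,\varepsilon)$ if, for each pair,
$$\limsup_{T\to\infty}\ \sup\ \mathbb E\,\mathrm{Err}_T\le C\,R^*(c,\varepsilon).$$
The supremum is over shifts that fit the pair almost surely.

### Lemma 1: every set leaves the same kind of certificate

Call a $[0,1]$-valued function $u$ on cases a *certificate for $(c,\lambda)$* if
$$u(s)+u(s')+2\lambda c(s,z)\ge1\quad\text{whenever } y\ne y'\text{ and }\|x'-z\|\le\|x-z\|.\tag{2.1}$$

**Lemma 1.** Let $c$ be admissible and $\varphi$ a flagging probability. For each $\lambda>0$,
$$u_\lambda(s)=\sup_z\{|\varphi(z)-y|-\lambda c(s,z)\}$$
is a certificate for $(c,\lambda)$. Moreover,
$$\inf_{\lambda>0}\{Pu_\lambda+\lambda\varepsilon\}\le R(\varphi;c,\varepsilon).$$

Think of $u(s)$ as the vulnerability of case $s$. The true case and a nearer case with the other label cannot both be safe unless the move was costly. The rule below estimates which cases are vulnerable, and it never has to estimate $c$.

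### Nearest neighbors with prices

Set
$$B=\frac{2q^2}{4q-1}\,\Gamma=1.364\ldots,\qquad A=\Gamma-B=1.142\ldots.$$
The price function is $\pi(v)=\min\{A,\,Bv/(1-v)\}$ for $0\le v<1$, and $\pi(v)=A$ for $v\ge1$. Below the cap $A$, its inverse is $\theta(a)=a/(a+B)$. Define also
$$V(a,a')=|a-a'|\,\theta(a\wedge a')+2\int_0^{a\wedge a'}\theta(r)\,dr.$$

The rule has three inputs:

- a set $\mathcal S$ of cases with $P(\mathcal S)=1$;
- a distribution $\widehat P$ on $\mathcal S$;
- a *menu* $\mathcal M$ of $N$ subsets of $\mathcal S$, which are the candidates for the vulnerable set.

The menu and the label partition $\mathcal S$ into finitely many nonempty *cells*. We identify sets with their indicators.

**Definition 2 (the price rule).** Start with uniform weights $w_1$ on $\mathcal M$. At date $t$:

1. **Price.** Put $v_t=\sum_Ew_t(E)\mathbb I_E$ and $a_t=\pi(v_t)$.

2. **Scan.** List the cells by increasing distance from $Z_t$. Among ties, cells that attain their distance come first. Let $\ell_y^k$ be the minimum of $A$ and the prices of the label-$y$ cells among the first $k$. Let $k^*\ge0$ be the last index with $\max\{\ell_0^k,\ell_1^k\}=A$, and put $b_y=\ell_y^{k^*}$.

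3. **Decide.** Let $y^*$ minimize $b_y$, and put $b=b_{y^*}$. Announce $1-y^*$ with probability $\min\{\tfrac12,\,b-V(b,A)\}$. Otherwise announce $y^*$.

4. **Charge.** For each $k>k^*$, let $y$ be the label of the $k$th cell. Place mass $\ell_y^{k-1}-\ell_y^k$ on a cheapest cell of label $1-y$ among the first $k$. Call the resulting measure $\nu_t$.

5. **Update.** With $\eta=\frac15\sqrt{8\log N/T}$, set
$$w_{t+1}(E)\propto w_t(E)\,e^{\eta g_t(E)},\qquad g_t(f)=\nu_tf-\widehat P[(a_t+B)f].$$

In the *basic version*, $P$ has $n$ support points, $\mathcal S$ is its support, $\widehat P=P$, and $\mathcal M$ contains all $2^n$ subsets. The weights then factorize:
$$a_t(s)=\min\Big\{A,\ B\exp\Big(\eta\sum_{i<t}\big[\nu_i(s)-(a_i(s)+B)P(s)\big]\Big)\Big\}.$$
Each decision requires one sort of $n$ distances.

In words, the rule favors the nearest training case priced below the cap. A case that is charged too often for its share of the population becomes expensive and is eventually passed over.

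## 3. Statistical guarantees

### Theorem 1: one rule is within a factor Γ for every set

**Theorem 1.** Let $P$ have $n$ support points, let $\gamma\in(0,1)$, and use the basic price rule. Under any shift, with probability at least $1-\gamma$,
$$\mathrm{Err}_T\le\Gamma R^*(c,\varepsilon)+\zeta_T,\qquad \zeta_T=6\sqrt{\frac{n\log2+\log(1/\gamma)}T},$$
simultaneously for all admissible $c$ and all $\varepsilon>0$ such that the shift fits $(c,\varepsilon)$.

The set can therefore be chosen in hindsight. Taking $\gamma=1/T$ shows that the rule has factor $\Gamma$.

To compare with a doctor, let $p$ be the prevalence. Suppose, as Wang (2026) does, that the doctor's false and true positive rates $(\alpha_H,\beta_H)$ are unaffected by the shift. On the event of the theorem, the rule's error share is below the doctor's error probability whenever *some* pair that the shift fits satisfies
$$\Gamma R^*(c,\varepsilon)+\zeta_T<(1-p)\alpha_H+p(1-\beta_H).$$
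The planner does not have to name that pair.

### Theorem 2: a validation sample suffices

**Theorem 2.** Let $P$ be arbitrary. Let $\widehat P$ be the empirical distribution of $n$ independent validation cases from $P$, and let $\mathcal S=\mathbb R^d\times\{0,1\}$.

**(a)** Fix Borel classifiers $h_1,\dots,h_M:\mathbb R^d\to\{0,1\}$ independently of the validation sample. There is a menu of at most $Mn+1$ sets, built from that sample, with the following property. Under any shift, with probability at least $1-\gamma$,
$$\mathrm{Err}_T\le\Gamma\min_jR(h_j;c,\varepsilon)+C_0\sqrt{\frac{\log(2Mn/\gamma)}{\min\{n,T\}}},$$
simultaneously for all distance costs and budgets that the shift fits. The constant $C_0$ is absolute.

**(b)** There are menus depending only on $d$, $n$ and $T$ such that, for every $P$, distance cost $c$, budget $\varepsilon$ and $\delta>0$,
$$\sup_{\text{shifts}}\mathbb P\big(\bar c_T\le\varepsilon\ \text{ and }\ \mathrm{Err}_T>\Gamma R^*(c,\varepsilon)+\delta\big)\to0\quad\text{as }\min\{n,T\}\to\infty.$$

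In (a), the classifiers can be the candidate thresholds of a fitted score, and the remainder does not depend on the dimension. Part (b) competes with all classifiers and assumes no smoothness.

### Corollary 1: a trusted threshold can be insured

Suppose the planner trusts an admissible pair $(c_0,\varepsilon_0)$ and has chosen a deterministic classifier $h$, such as the threshold selected by Wang's rule. Put $r_0=R(h;c_0,\varepsilon_0)$.

Run the basic price rule in the background. Follow $h$ as long as the number of disagreements between the two, including the current date, is at most $T\{(1+\Gamma)r_0+2\zeta_T\}$. After that, follow the price rule.

**Corollary 1.** In the setting of Theorem 1, both statements hold with probability at least $1-2\gamma$.

1. If the shift fits $(c_0,\varepsilon_0)$, every decision is that of $h$.
2. For every admissible pair $(c,\varepsilon)$ that the shift fits,
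$$\mathrm{Err}_T\le\Gamma R^*(c,\varepsilon)+(1+\Gamma)r_0+3\zeta_T.$$

Inside the trusted set, both error rates of $h$ are preserved. Outside it, where $h$ may be wrong on every case, the planner gains a guarantee.

## 4. What every rule gives up

### Theorem 3: the factor Γ cannot be lowered

**Theorem 3.** For every $C\in(0,\Gamma)$ there are a finitely supported $P$ on a Euclidean space, time-invariant shifts $\omega=1,\dots,K$, and admissible costs $c_1,\dots,c_K$ with two properties.

1. Shift $\omega$ has zero $c_\omega$-cost, and $R^*(c_\omega,\varepsilon)<1/(2C)$ for all $\varepsilon>0$.
2. At every horizon, every rule has $\mathbb E\,\mathrm{Err}_T\ge\frac12$ under one of these shifts.

This holds even for rules that know $P$ and see all $T$ records before deciding.

Hence deciding on arrival against an adaptive shift has the same optimal factor as deciding in one batch against a fixed shift.

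### Proposition 1: earlier records and a norm are both needed

**Proposition 1.** Consider average budgets on $\mathbb R^2$, with $\varepsilon$ ranging over $(0,\infty)$. In each part, $P$ is finitely supported.

1. For every $C<2$, there is a $P$ at which no rule has factor $C$.
2. For every finite $C$, there is a $P$ at which no rule that ignores earlier records has factor $C$.
3. For every finite $C$, there are a $P$ and two norms such that no rule has factor $C$ for both.

## 5. A known cost and an unknown budget

If $c$ is known, a simpler rule is available. Match $Z_t$ to a support point of $P$,
$$\widehat s_t\in\arg\min_s\{c(s,Z_t)+\psi_t(s)\},\qquad \psi_t(s)=\frac1{\sqrt T}\sum_{i<t}\big(\mathbb I\{\widehat s_i=s\}-P(s)\big),$$
and announce the label of $\widehat s_t$.

### Theorem 4: the Cover–Hart factor survives a shift of unknown size

**Theorem 4.** Let $P$ be finitely supported and $c$ admissible. For every $\varepsilon>0$,
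$$\limsup_{T\to\infty}\ \sup_{\mathbb E\bar c_T\le\varepsilon}\mathbb E\,\mathrm{Err}_T\le2R^*(c,\varepsilon).$$
In the same sense, the expected shares of dates with a false positive and with a false negative are each at most $R^*(c,\varepsilon)$.

By Proposition 1, the factor 2 is optimal already for the average budget. A pointwise radius $\rho$ is part of the cost, so an unknown $\rho$ falls under Theorem 1.

## 6. Conclusion

### Summary

A planner who fixes a notion of distance can leave the ambiguity set unspecified. For the sets in Definition 1 and finitely supported training distributions, the price is exactly a factor of 2.506… in the long-run error. Naming the cost reduces it to 2.

### Guidance for practice

- The factor multiplies the whole minimax error, including the error present without any shift. It is most informative when that error is small. A planner with a credible set should use Corollary 1.
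- The results do not certify that a shift is mild. If every set that the shift fits has a large minimax error, the doctor may still be better.
- The sharp factors weight the two errors equally. For unequal weights, the upper bounds hold after multiplication by the ratio of the larger weight to the smaller. We do not claim that this is sharp.
- Theorem 3 uses high dimension, record-dependent tolerances and exempt subgroups. For distance costs alone, we show only that the best factor lies in $[2,\Gamma]$.

## Backup: proofs

Functions and sets are taken to be universally measurable.

### Backup: Lemma 1

Taking $z=x$ gives $u_\lambda\ge0$, and clearly $u_\lambda\le1$. For $y\ne y'$ and any $z$,
$$1=|\varphi(z)-y|+|\varphi(z)-y'|\le u_\lambda(s)+u_\lambda(s')+\lambda c(s,z)+\lambda c(s',z).\tag{B.1}$$
If $s\notin G$ and $\|x'-z\|\le\|x-z\|$, then $c(s',z)\le c(s,z)$, and (2.1) follows. If $s\in G$, apply (B.1) at the point $x'$, where both costs vanish.

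For the second claim, let $H(e)=R(\varphi;c,e)$ for $e\ge0$. This function is nondecreasing, and it is concave because couplings can be mixed. It therefore has a finite supergradient $\lambda_0\ge0$ at $\varepsilon>0$. Fix $\delta>0$ and put $\lambda=\lambda_0+\delta$.

A finite supremum of a Borel function over one Euclidean argument is universally measurable and has a universally measurable $\delta$-maximizer (Bertsekas & Shreve 1978, Propositions 7.47 and 7.50). Move each $s$ to such a maximizer for $u_\lambda(s)$. The expected cost $e$ is at most $(1+\delta)/\lambda$, and
$$Pu_\lambda-\delta\le H(e)-\lambda e\le H(\varepsilon)-\lambda_0\varepsilon.$$
Thus $Pu_\lambda+\lambda\varepsilon\le H(\varepsilon)+\delta(1+\varepsilon)$. Let $\delta\downarrow0$. ∎

### Backup: Lemma 2, the inequality for one case

**Lemma 2.** Fix a date and drop its index. Let $s\in\mathcal S$ be the true case, $z$ its record, and $e$ the probability that the price rule errs. Let $u$ be constant on cells and a certificate for $(c,\lambda)$ on $\mathcal S$. Then
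$$e\le(1-u(s))\,a(s)+Au(s)+2A\lambda c(s,z)+\nu(u-v).$$

*Proof.* Write $V_*=V(b_0,b_1)=V(b,A)$.

**Step 1: $\nu v\le V_*$.** For $a>a'$, we have $\partial_aV(a,a')=\theta(a')$. For $a<a'$, concavity of $\theta$ gives
$$\partial_aV(a,a')=\theta(a)+(a'-a)\theta'(a)\ge\theta(a').$$
At a step $k>k^*$ with label $y$, we have $\ell^k_{1-y}<A$. The charged cell therefore exists, and $v=\theta(\ell^k_{1-y})$ on it. Since $V$ is symmetric, this step contributes
$$(\ell_y^{k-1}-\ell_y^k)\,\theta(\ell_{1-y}^k)\le V(\ell_0^{k-1},\ell_1^{k-1})-V(\ell_0^k,\ell_1^k)$$
to $\nu v$. Sum over $k$ and use $V\ge0$.

**Step 2: $e\le b_y-V_*$, where $y$ is the true label.** From $\theta(a)\le a/B$ and $A<B$ we get $V_*\le Ab/B\le b$. The probability in Definition 2 is therefore nonnegative.

Put $w=B/(b+B)$, which lies in $[\frac12,1]$. Then $\theta(b)=1-w$ and $\int_0^b\theta=b+B\log w$. Substituting,
$$A+b-2V_*=\Phi(w):=\Gamma(2w-1)-B\Big(\frac1w+4\log w\Big).$$
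On $[\frac12,1]$ we have $\Phi''(w)=2B(2w-1)/w^3\ge0$. The definitions of $B$, $q$ and $\Gamma$ give
$$\Phi'(q)=2\Gamma-\frac{B(4q-1)}{q^2}=0,\qquad \Phi(q)=1.$$
Hence $\Phi\ge1$ on this interval, that is,
$$(A-V_*)+(b-V_*)\ge1.$$
In particular $A-V_*\ge\frac12$. If $y=y^*$, then $e\le b-V_*$ by definition. Otherwise $b_y=A$ and
$$e=\max\{\tfrac12,\,1-(b-V_*)\}\le A-V_*.$$

**Step 3: the charges cover the rest.** Put $D=(b_y-a(s))_+\le A$, and let $s$ lie in the $k$th cell. Suppose $D>0$, which forces $k>k^*$. The label-$y$ steps among $k^*+1,\dots,k$ place total mass $b_y-\ell_y^k\ge D$ on cells of the other label that precede the cell of $s$.

By the ordering and its tie-breaking rule, each such cell contains a case $s'$ with $\|x'-z\|\le\|x-z\|$. By (2.1), $u\ge1-u(s)-2\lambda c(s,z)$ on that cell. Since also $u\ge0$,
$$\nu u\ge D(1-u(s))-2A\lambda c(s,z).$$
This inequality is trivial if $D=0$. Finally, $b_y\le a(s)+D$ and $b_y\le A$, so
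$$b_y\le(1-u(s))(a(s)+D)+Au(s)\le(1-u(s))a(s)+Au(s)+\nu u+2A\lambda c(s,z).$$
Steps 1 and 2 give $e\le b_y-\nu v$, which completes the proof. ∎

### Backup: Lemma 3, summing over dates

**Lemma 3.** Condition on $\mathcal M$ and $\widehat P$, and put
$$\Delta=\sup_{E\in\mathcal M,\ v\in\operatorname{conv}\mathcal M}(P-\widehat P)\,\pi(v+\mathbb I_E).$$
With probability at least $1-\gamma$,
$$\mathrm{Err}_T\le\Gamma(\widehat Pu+\lambda\bar c_T)+\Delta+6\sqrt{\log(N/\gamma)/T}$$
for all $(c,\lambda)$ and all $u\in\operatorname{conv}\mathcal M$ that are certificates for $(c,\lambda)$ on $\mathcal S$.

*Proof.* Let $f_t^u=(1-u)a_t+Au$. This is affine in $u$, and it equals $\pi(v_t+\mathbb I_E)$ at $u=\mathbb I_E$. Hence $Pf_t^u\le\widehat Pf_t^u+\Delta$. Since $(1-v_t)a_t\le Bv_t$,
$$f_t^u\le\Gamma u-(a_t+B)(u-v_t).$$

Let $e_t$ be the error probability in Lemma 2 at date $t$, and define
$$\xi_t^u=\mathbb I\{\widehat Y_t\ne Y_t\}-e_t+f_t^u(S_t)-Pf_t^u.$$
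Lemma 2 and $2A<\Gamma$ give
$$\mathbb I\{\widehat Y_t\ne Y_t\}\le\Gamma\{\widehat Pu+\lambda c(S_t,Z_t)\}+\Delta+g_t(u-v_t)+\xi_t^u.\tag{B.2}$$

*The regret term.* The measure $\nu_t$ has mass at most $2A$, so $g_t(E)\in[-\Gamma,2A]$. This interval has length below 5. For arbitrary gains in an interval of length 5, exponential weights has regret at most $(\log N)/\eta+25\eta T/8$ (Cesa-Bianchi & Lugosi 2006, Theorem 2.2). Thus, for all $u\in\operatorname{conv}\mathcal M$,
$$\sum_tg_t(u-v_t)\le5\sqrt{T\log N/2}.$$

*The martingale term.* Prices are determined before $S_t$ is drawn. For each $E$, the variables $\xi_t^E$ are therefore martingale differences, with conditional ranges of length at most $2+A<3.2$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\gamma$,
$$\sum_t\xi_t^E\le3.2\sqrt{T\log(N/\gamma)/2}\quad\text{for all }E\in\mathcal M.$$
The bound extends to $\operatorname{conv}\mathcal M$ because $\xi_t^u$ is affine in $u$.

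Sum (B.2) and use $8.2/\sqrt2<6$. ∎

### Backup: Theorem 1 and Corollary 1

In the basic version, $\Delta=0$, $N=2^n$ and $\operatorname{conv}\mathcal M=[0,1]^{\mathcal S}$. Apply Lemma 3 to the certificates of Lemma 1. Taking the infimum over $\lambda$ and $\varphi$ proves Theorem 1.

For the corollary, let $P_T$ be the empirical law of $S_1,\dots,S_T$. Hoeffding's inequality and a union bound over the $2^n$ subsets show that, with probability at least $1-\gamma$, we have $(P_T-P)u\le\zeta_T$ for all $u\in[0,1]^{\mathcal S}$. Work on this event and that of Theorem 1.

Suppose the shift fits $(c_0,\varepsilon_0)$, and let $u_\lambda$ be the certificates built from $h$ and $c_0$. The error share of $h$ is at most
$$\inf_\lambda\{P_Tu_\lambda+\lambda\varepsilon_0\}\le r_0+\zeta_T.$$
The error share of the price rule is at most $\Gamma r_0+\zeta_T$. Each disagreement is an error of one of the two, so no switch occurs.

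Under any shift, the combined rule differs from the price rule on at most $T\{(1+\Gamma)r_0+2\zeta_T\}$ dates. Theorem 1 now gives the second statement. ∎

### Backup: Theorem 2

**Part (a).** For classifier $j$, define
$$I_j(s)=\{r\ge0:\ h_j(z)\ne y\text{ for some }z\text{ with }\|x-z\|\le r\}.$$
Each $I_j(s)$ is a half-line or empty, so these sets are totally ordered by inclusion. The menu consists of $\mathcal S$ and the sets $\{s:I_j(s)\supsetneq I_j(s')\}$, for all $j$ and all validation cases $s'$.

*Certificates.* For a distance cost, the certificate of $h_j$ is
$$u(s)=\sup_{r\in I_j(s)}(1-\lambda\kappa(r))_+,$$
with value 0 if $I_j(s)$ is empty. It is nondecreasing in $I_j(s)$.

Each level set $\{u>\tau\}$ lies in a menu set $E_\tau$ that contains the same validation cases. Indeed, if the level set contains them all, take $\mathcal S$. Otherwise use the excluded validation case $s'$ with the largest $I_j(s')$. Consequently,
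$$u^+=\int_0^1\mathbb I_{E_\tau}\,d\tau\in\operatorname{conv}\mathcal M,\qquad u^+\ge u,\qquad\widehat Pu^+=\widehat Pu.$$
Since $u^+\ge u$, it is also a certificate.

*Sampling error.* Let $\mathcal E$ consist of all sets that, for some $j$, are closed upward in the order given by $I_j$. It contains the menu and all the level sets above. It is a union of $M$ chains, so it picks out at most $M(n+1)$ subsets of any $n$ cases.

(Each such set lies between $\{\inf I_j<r\}$ and $\{\inf I_j\le r\}$ for some $r$. Almost surely, the suprema below are unchanged when $r$ is restricted to the rationals, infinity and the atoms of $\inf I_j$. They are therefore measurable.)

We use standard Rademacher bounds (Shalev-Shwartz & Ben-David 2014, Chapter 26). By Massart's lemma, $\mathcal E$ has Rademacher complexity at most
$$r_n=\sqrt{2\log(M(n+1))/n}.$$
The class $\operatorname{conv}\mathcal E+\mathcal E$ then has complexity at most $2r_n$. The function $\pi$ has Lipschitz constant $\Gamma^2/B<5$, so by contraction its composition with this class has complexity at most $10r_n$. Symmetrization and the bounded-differences inequality give an absolute $C_1$ such that, with probability at least $1-\gamma/2$,
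$$\Delta+\Gamma\sup_{E\in\mathcal E}(\widehat P-P)(E)\le C_1\sqrt{\log(2Mn/\gamma)/n}.$$

Integrating over level sets bounds $(\widehat P-P)u$ by the same supremum. Apply Lemma 3 to $u^+$ with $\gamma/2$, and then Lemma 1.

**Part (b).** Divide $[-k,k)^d$ into cubes of side $1/k$, and treat the complement as one more region. Crossing with the label gives $J$ cells. Let the menu contain all unions of cells, and let $k\to\infty$ so slowly that $J/\min\{n,T\}\to0$.

The sum of $|\widehat P-P|$ over cells has expectation at most $\sqrt{J/n}$. Up to the factor $A$, this sum bounds both $\Delta$ and $(\widehat P-P)\tilde u$ for every cellwise constant $\tilde u$ with values in $[0,1]$. Also $\log N=J\log2=o(T)$.

By Lemmas 1 and 3, it remains to prove the following. For each $u=u_\lambda$ from Lemma 1, there are cellwise constant certificates $\tilde u_k$ for $(c,\lambda)$ with $\limsup_kP\tilde u_k\le Pu$.

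For $\sigma\ge0$, put
$$W_\sigma(x,x')=\Big(1-2\lambda\kappa\big((\tfrac12\|x-x'\|-\sigma)_+\big)\Big)_+.$$
These functions are bounded and upper semicontinuous. Since $\kappa$ is left-continuous, $W_\sigma\downarrow W_0$ as $\sigma\downarrow0$. Applying (B.1) at the midpoint of $x$ and $x'$ gives
$$u(x,0)+u(x',1)\ge W_0(x,x').\tag{B.3}$$
Conversely, any $[0,1]$-valued function satisfying (B.3) is a certificate, because $\|x'-z\|\le\|x-z\|$ implies $\frac12\|x-x'\|\le\|x-z\|$.

Set $\tilde u_k=1$ on the two outer cells, whose mass tends to zero. On the cubes, choose nonnegative values that minimize the $P$-integral subject to
$$\tilde u_k(C,0)+\tilde u_k(C',1)\ge\sup_{C\times C'}W_0\quad\text{for all cubes }C,C'.$$
The values can be taken at most 1, so $\tilde u_k$ is a certificate. Call the minimum $\Lambda_k$.

By linear programming duality,
$$\Lambda_k=\sum_{C,C'}\mu_k(C,C')\sup_{C\times C'}W_0$$
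for nonnegative weights whose row and column sums are at most $P(C\times\{0\})$ and $P(C'\times\{1\})$. Spread each weight over $C\times C'$ by the product of the normalized restrictions of $P(\cdot\times\{0\})$ and $P(\cdot\times\{1\})$. The resulting measures $\mu_k$ have marginals dominated by these two measures, so they are tight. For each $\sigma>0$, we have $\Lambda_k\le\int W_\sigma\,d\mu_k$ for large $k$.

Take a subsequence that attains $\limsup\Lambda_k$ and along which $\mu_k$ converges weakly to some $\mu$. The marginals of $\mu$ are dominated in the same way. Upper semicontinuity and (B.3) give
$$\limsup_k\Lambda_k\le\inf_{\sigma>0}\int W_\sigma\,d\mu=\int W_0\,d\mu\le Pu.\qquad∎$$

### Backup: Theorem 3

Choose $w\in(q,1)$ with $1/(2w-1)>C$. For a large integer $K$, put
$$\Omega=\{1,\dots,K\},\qquad m=\lfloor(1-w)K\rfloor,\qquad r=\frac{K-2m}{2K}.$$
For large $K$, we have $1\le m<K/2$ and $r<1/(2C)$.

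**Cases.** Index cases by pairs $(y,E)$, where $y$ is the label and $E\subseteq\Omega$ satisfies $1\le|E|\le m$ or $E=\Omega$. Place the cases at distinct standard basis vectors of a Euclidean space. Put
$$G_\omega=\{(y,E):\omega\in E\},\qquad \mu_j=\frac2K+r\,\mathbb I\{j=m\}\quad(1\le j\le m).$$
Let $P$ spread mass $\mu_jK/(K-j)$ uniformly over the cases with $|E|=j$. Let it split the mass
$$r-\sum_{j=1}^m\frac{j\mu_j}{K-j}$$
equally between $(0,\Omega)$ and $(1,\Omega)$. As $K\to\infty$, this quantity tends to
$$\frac{(2w-1)^2}{2w}+2(1-w)+2\log w=\frac{1-4w\log(1/w)}{2w}.$$
The limit is positive because $w>q$, so the mass is positive for large $K$.

For every $\omega$, the level-$j$ cases outside $G_\omega$ have mass $\mu_j$, and $G_\omega$ has mass $r/2$ on each label. The total mass is $2m/K+2r=1$.

**Records.** A record consists of a label $i$ and two disjoint ordered lists, each of $m$ distinct elements of $\Omega$. Let $E_j$ and $F_j$ be the sets of the first $j$ elements of the two lists. We place the record so that its $2m$ nearest cases are, in order,
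$$(i,E_m),\ (1-i,F_m),\ (i,E_{m-1}),\ (1-i,F_{m-1}),\ \dots,\ (i,E_1),\ (1-i,F_1).$$
To do so, give it the coordinates $2m+1,2m,\dots,2$ at these cases and zero elsewhere. Its squared distance to the basis vector of case $s$ is $\|z\|^2+1-2z_s$, which yields this order. The records are distinct from each other and from the basis vectors.

**Shifts.** For shift $\omega$, assign an *anchor* case to each record.

| Position of $\omega$ | Anchor |
|---|---|
| $j$th in the first list | $(1-i,F_j)$ |
| $j$th in the second list | $(i,E_j)$ |
| in neither list | $(i,E_m)$ |

Define a joint law as follows. Draw the record uniformly. In the first two rows, the true case is the anchor. In the third row, it is the anchor with probability $\frac12$, and otherwise it is drawn from $P(\cdot\mid G_\omega,\ y=1-i)$.

A level-$j$ anchor is used with probability $\mu_j$. By symmetry, it is uniform over the level-$j$ cases outside $G_\omega$. Draws from $G_\omega$ have probability $r/2$ for each label. The true case therefore has law $P$, and the conditional law of the record given the case defines shift $\omega$.

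**An informed planner has error at most $r$.** At a record $z$, let $\rho_\omega(z)$ be the distance to its anchor. At all other points, let it be zero. Define the admissible cost
$$c_\omega(s,z)=\mathbb I\{s\notin G_\omega\}\cdot\infty\cdot\mathbb I\{\|x-z\|>\rho_\omega(z)\}.$$
Shift $\omega$ has zero cost.

Consider the cases that precede the anchor and have the other label. In the first row, they are $(i,E_k)$ with $k\ge j$. In the second, they are $(1-i,F_k)$ with $k>j$. In the third there are none. All of them belong to $G_\omega$.

Now announce the anchor's label at each record, and the case's own label at each basis vector. This classifier is correct on every finite-cost move of every case outside $G_\omega$. Hence
$$R^*(c_\omega,\varepsilon)\le P(G_\omega)=r<\frac1{2C}.$$

**An uninformed planner has average error $\frac12$.** The records are independent and uniform under every shift. At any fixed record, the probability of label $i$, averaged over $\omega$, is
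$$\frac mK+\frac12\cdot\frac{K-2m}K=\frac12.$$
So if $\omega$ is drawn uniformly, each $Y_t$ is a fair coin conditional on all $T$ records. Every rule has expected error $\frac12$ on average over $\omega$, and therefore at least $\frac12$ for some $\omega$. ∎

### Backup: Proposition 1

For parts 1 and 2, use the running example with the Euclidean norm. Write $z=(z^{(1)},z^{(2)})$. The flagging probabilities $z^{(1)}$ and $z^{(2)}/L$, each clipped to $[0,1]$, have Lipschitz constants $1$ and $1/L$. Hence
$$R^*(c,\varepsilon)\le\min\{\varepsilon,\ \delta+\varepsilon/L\}.$$
The identity shift fits every budget. A rule with a finite factor must therefore have expected error $e_T\to0$ under it. Note that $e_T$ is the expected share of dates on which the rule contradicts the recorded test.

**Part 1.** Reverse the test for all patients with $U\ne Y$, and for each other patient with probability $\delta/(1-\delta)$. This shift fits $\varepsilon=1$ and leaves the law of the records unchanged. The recorded test is now wrong with probability $2\delta$, so the expected error is at least $2\delta-e_T$. Any factor must be at least $2\delta/(\delta+1/L)$, which tends to 2 as $L\to\infty$.

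**Part 2.** Reverse the test for everyone. This also fits $\varepsilon=1$. The law of a record has density at most $1/\delta$ with respect to its unshifted law. A rule that ignores earlier records therefore contradicts the recorded test on an expected share of at most $e_T/\delta$. Its error tends to 1, so any factor must be at least $1/(\delta+1/L)$. This can be made arbitrarily large.

**Part 3.** Put equal masses on a healthy case at $(0,0)$ and a sick case at $(1,1)$. Reversing the first coordinate and reversing the second produce the same law of records, with opposite labels. Any rule has expected error at least $\frac12$ under one of these shifts.

In the norm $\|(a,b)\|=(a^2+L^2b^2)^{1/2}$, the first shift costs 1, and clipping the second coordinate shows that $R^*(c,1)\le1/L$. Exchange the coordinates to obtain the norm for the second shift. A factor valid for both norms must be at least $L/2$. ∎

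### Backup: Theorem 4

Let $P$ have $n$ support points, and take $u=u_\lambda$ from Lemma 1. Since $S_t$ is a candidate in the minimization,
$$c(\widehat s_t,Z_t)\le c(S_t,Z_t)+\psi_t(S_t)-\psi_t(\widehat s_t).$$
Let $g_t\in\mathbb R^n$ be the point mass at $\widehat s_t$ minus $P$. Combine the last inequality with (B.1), and use the independence of $S_t$ and $\psi_t$. This gives
$$\mathbb P(\widehat Y_t\ne Y_t)\le2Pu+2\lambda\,\mathbb Ec(S_t,Z_t)+\mathbb E\langle g_t,u-\lambda\psi_t\rangle.$$

Put $D=\sum_tg_t$. Since $\|g_t\|_2^2\le2$,
$$\sum_t\langle g_t,\psi_t\rangle=\frac{\|D\|_2^2-\sum_t\|g_t\|_2^2}{2\sqrt T}\ge\frac{\|D\|_2^2}{2\sqrt T}-\sqrt T.$$
Therefore
$$T\,\mathbb E\,\mathrm{Err}_T\le2T(Pu+\lambda\varepsilon)+\mathbb E\Big[\langle D,u\rangle-\frac{\lambda\|D\|_2^2}{2\sqrt T}\Big]+\lambda\sqrt T.\tag{B.4}$$
The bracket is at most $n\sqrt T/(2\lambda)$. Divide by $T$, let $T\to\infty$, and take the infimum over $\lambda$ and $\varphi$. This proves the bound $2R^*(c,\varepsilon)$.

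The left side of (B.4) is nonnegative, and $\langle D,u\rangle\le T$. Hence $\mathbb E\|D\|_2^2=O(T^{3/2})$, uniformly over the shifts considered. The expected share of flagged cases thus converges to the prevalence. The expected shares of false positives and false negatives then differ by $o(1)$, so each is asymptotically at most $R^*(c,\varepsilon)$. ∎
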